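\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, amsthm, parskip, hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\tp}{\tilde{\pi}}
\newcommand{\Haus}{\mathcal{H}^{d-1}}

\title{A short proof of stationarity for zig-zag sampling on hybrid spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Koskela's theorem that a zig-zag process with discrete and continuous variables, coupled through boundary jumps, has its target as a stationary distribution.
An induction on the number of jumps shows that the target dominates the law of the process, and the two are equal because both have mass one.
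The proof uses no generators, martingales or semigroup theory, and its only tool beyond calculus is the change of variables formula for Lipschitz maps.
It also shows that three hypotheses of the original theorem can be dropped, and that a fourth can be weakened to non-explosion.
\end{abstract}

\section{Introduction}\label{intro}

The zig-zag process \cite{BR17, BFR19} samples from a density $\pi$ on $\R^d$ by following straight lines with velocities $\bv \in \{ -1, 1 \}^d$, and reversing the $i$th component of the velocity at rate $( - v_i \partial_i \log \pi )^+$.
Koskela \cite{Kos22} extended it to targets which also have a discrete variable, such as the topology of a phylogenetic tree.
Each value of that variable is given its own domain, and a kernel $Q$ relocates the process whenever it reaches a boundary.
The main result \cite[Theorem 1]{Kos22} is that two balance conditions on $Q$ make the target stationary.

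The proof in \cite{Kos22} goes through the extended generator $L$.
It takes the domain of $L$ from \cite[Theorem 26.14]{Dav93}, integrates by parts to show that $L f$ has mean zero, and then appeals to \cite[Theorem 1]{CPWF24}.
That result rests in turn on strong continuity of the semigroup on a class of functions which separates measures, and on a further argument to remove an exceptional set of times.
The integration by parts also needs care, because functions in the domain are regular only along the flow.
It is justified in \cite[Theorem 2]{CPWF24} under additional integrability and geometric assumptions.
Other treatments of samplers with boundaries also use the generator \cite{BBD18, BGRS23, SHK26}, the last by way of a Gauss--Green formula along flows.

A second known route constructs a stationary distribution from one for the chain of post-jump states; see \cite{Cos90}, \cite[Theorem 34.31]{Dav93} and \cite[Theorem 2.12]{GT19}.
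It requires a finite mean jump rate under the target, which \cite{Kos22} does not assume.

We use an older principle: a nonnegative solution of the balance equations dominates the minimal one, and domination becomes equality if no mass is lost.
This is classical for countable Markov chains \cite{Mil63}, and our induction is the one in \cite[Theorem 1.7.6]{Nor97}.
The closest use of the principle known to us is \cite[Theorem 3.3]{BT16}, which treats piecewise deterministic processes without boundary jumps by perturbation theory for semigroups on $L^1$.
Our contribution is to apply it directly to the chain of jump times and states up to a fixed horizon, which brings three savings.
Firstly, the last point of that chain is the state of the process at the horizon, so no theorem is needed to pass from a generator or a jump chain to the process.
Secondly, the integrands are nonnegative, so there is no integrability to check.
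Finally, the same comparison of masses shows that corners are never hit.
The remaining ingredients are borrowed: integration along straight lines is standard in transport theory \cite{ABL09}, and identity \eqref{flux_balance} below is the boundary calculation of \cite{Kos22} in condensed form.
We prove what we need of both.

Section \ref{setting} recalls the process and states the theorem.
Section \ref{chain} introduces the space-time chain and the one inequality which we need about it, and Section \ref{discussion} notes two by-products.
The appendix contains the complete proofs.

\section{Zig-zag with boundary jumps}\label{setting}

The setting is that of \cite[Section 2]{Kos22}.
For each $m$ in a countable set $\F$, let $\Omega_m^o \subseteq \R^d$ be an open set with piecewise Lipschitz boundary $\partial \Omega_m^*$.
That is, $\partial \Omega_m^*$ consists of a Borel set of \emph{corners}, which is null for the surface measure $\Haus$, and of a set $\partial \Omega_m$ near each point of which $\Omega_m^o$ is the region below a Lipschitz graph in suitable orthonormal coordinates.
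The null set where the graph is not differentiable is counted among the corners, so that the outward unit normal $n( m, \x )$ exists on $\partial \Omega_m$.

A state is a triple $z = ( m, \x, \bv )$ with $\x \in \overline{ \Omega_m^o }$ and $\bv \in \{ -1, 1 \}^d$.
Let $\overline{E}$ be the set of states, and
\begin{equation*}
E := \{ z : \x \in \Omega_m^o \}, \qquad \Gamma^{ \pm } := \{ z : \x \in \partial \Omega_m,\ \pm \bv \cdot n( m, \x ) > 0 \}, \qquad \Omega^* := E \cup \Gamma^-.
\end{equation*}
Motion with velocity $\bv$ crosses from the inside of $\Omega_m^o$ to the outside at a state in $\Gamma^+$, and from the outside to the inside at a state in $\Gamma^-$.
We write $\rmd z$ for Lebesgue measure on $E$ and $\sigma$ for surface measure on $\Gamma^{ \pm }$, each with counting measure in $m$ and $\bv$.
The map $F_i$ reverses $v_i$, and $R$ reverses all of $\bv$.

The target is a probability density $\tp( z ) := \pi( m, \x ) / 2^d$ on $E$, and we also write $\tp$ for the measure $\tp( z ) \rmd z$.
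Its values on $\Gamma^{ \pm }$ are its limits from inside the domain, of which we only use those along the direction of motion.
The process $( Z_s )_{ s \geq 0 }$ moves with velocity $\bv$, and jumps from $z$ to $F_i z$ at rate
\begin{equation}\label{rates}
\lambda_i( z ) := ( - v_i \partial_i \log \pi( m, \x ) )^+.
\end{equation}
As in \cite[(24.8)]{Dav93} and \cite{Kos22}, the definition presupposes that $\lambda := \sum_i \lambda_i$ is integrable along an initial piece of the ray from each $z \in \Omega^*$, since otherwise there is no first holding time.
On reaching $z \in \Gamma^+$, the process jumps to a state in $\Gamma^-$ drawn from a Markov kernel $Q( z, \cdot )$.
No rule is given for a process which reaches the boundary at a corner or tangentially.
We stop it there, and say that it is \emph{trapped}.
Let $N_t \leq \infty$ be the number of jumps of either kind by time $t$.

With $c( z ) := | \bv \cdot n( m, \x ) |$, the two conditions imposed on $Q$ in \cite[(2) and (3)]{Kos22} are
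\begin{gather}
\tp( z ) \sigma( \rmd z ) Q( z, \rmd z' ) \text{ on } \Gamma^+ \times \Gamma^- \text{ is invariant under } ( z, z' ) \mapsto ( R z', R z ), \label{skew} \\
\int_{ \Gamma^- } c( z' ) Q( z, \rmd z' ) = c( z ) \quad \text{for all } z \in \Gamma^+. \label{speed}
\end{gather}
In words, $Q$ satisfies skew-detailed balance and preserves the normal speed on average.

\begin{thm}\label{main}
Suppose that $\pi( m, \cdot )$ is positive and continuously differentiable on $\Omega_m^o$ for each $m \in \F$, and that \eqref{skew} and \eqref{speed} hold.
Suppose also that
\begin{equation}\label{nonexplosion}
\mathbb{P}( N_t < \infty \mid Z_0 = z ) = 1 \quad \text{for each } t > 0 \text{ and almost every } z \in E.
\end{equation}
Then $\tp$ is a stationary distribution of $( Z_s )_{ s \geq 0 }$.
Moreover, the process is almost surely never trapped whenever the initial distribution of $( m, \x )$ has a density.
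\end{thm}
\begin{proof}
See the appendix.
\end{proof}

\begin{rmk}
Theorem \ref{main} contains \cite[Theorem 1]{Kos22}, which assumes $\mathbb{E}[ N_t \mid Z_0 = z ] < \infty$ for every $z \in \Omega^*$ in place of \eqref{nonexplosion}.
That theorem also requires $\F$ to be finite, each $Q( z, \cdot )$ to have compact support, and $Q$ to avoid rays which lead to corners.
We use none of these three hypotheses.
\end{rmk}

\section{The jump chain and a space-time embedding}\label{chain}

Fix a horizon $t > 0$.
Call a point $( s, z ) \in [ 0, t ] \times \overline{E}$ \emph{live} if $s < t$ and $z \in \Omega^*$, and \emph{terminal} otherwise.
Record $( s, Z_s )$ at time $0$, at each jump, and when the process reaches the horizon or is trapped.
The records form a Markov chain which ends at its first terminal point.
Let $K$ be its transition kernel, with $K := 0$ from terminal points.

To write $K$ down, fix $m$, $\bv$ and $\y \in \R^d$.
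Each connected component $( a, b )$ of the open set $\{ s \in ( 0, t ) : \y + s \bv \in \Omega_m^o \}$ defines a \emph{segment} $\gamma$ and its survival probabilities,
\begin{equation*}
\gamma_s := ( m, \y + s \bv, \bv ), \qquad S( s, r ) := \exp\Big( - \int_s^r \lambda( \gamma_u ) \rmd u \Big), \qquad a \leq s \leq r \leq b,
\end{equation*}
where $e^{ - \infty } := 0$.
Set $Q( z, \cdot ) := \delta_z$ for $z \notin \Gamma^+$, and for Borel $f \geq 0$ let
\begin{equation*}
J f( z ) := \sum_{ i = 1 }^d \lambda_i( z ) f( F_i z ), \qquad Q f( z ) := \int f( z' ) Q( z, \rmd z' ).
\end{equation*}
Both operators act on functions of $( s, z )$ with $s$ held fixed.
Every live point is $( s, \gamma_s )$ for exactly one segment with $a \leq s < b$.
From there the process either flips a velocity at some time $r < b$ or survives until $b$, so that for Borel $g \geq 0$,
\begin{equation}\label{kernel}
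K g( s, \gamma_s ) = \int_s^b S( s, r ) J g( r, \gamma_r ) \rmd r + S( s, b ) Q g( b, \gamma_b ).
\end{equation}

Let $\lambda^*( z ) := \sum_i \lambda_i( F_i z )$, let $\mu^{ \pm }$ be the flux measure $c( z ) \tp( z ) \sigma( \rmd z )$ on $\Gamma^{ \pm }$, and let $\ell$ be Lebesgue measure on $( 0, t )$.
If $\tp$ is stationary, then the first record, the jump records and the last record ought to have respective intensities
\begin{equation*}
\alpha := \delta_0 \otimes \tp, \qquad \beta := \ell \otimes ( \lambda^* \tp + \mu^- ), \qquad \omega := \delta_t \otimes \tp.
\end{equation*}
The mass of $\beta$ may be infinite.
All we need is that these guesses are consistent with one step of the chain.

\begin{prop}\label{one_step}
Under the hypotheses of Theorem \ref{main} other than \eqref{nonexplosion}, we have $( \alpha + \beta ) K \leq \beta + \omega$.
\end{prop}
\begin{proof}
See the appendix.
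\end{proof}

\section{Discussion}\label{discussion}

We have reduced stationarity of the hybrid zig-zag process to an inequality about a single flight between jumps.
The proof has two by-products.

Conditions \eqref{skew} and \eqref{speed} enter only through the identity $\mu^+ Q = \mu^-$ in \eqref{flux_balance}.
Hence Theorem \ref{main} holds for every kernel which carries the outgoing flux to the incoming flux.
Conditions of this type appear in \cite{BBD18, BGRS23, CPWF24, SHK26}.

The bound \eqref{domination} in the appendix does not use \eqref{nonexplosion}.
Restricted to times in $( 0, t )$, it shows that the expected number of jumps before time $t$, starting from $\tp$, is at most the mass of $\beta$, namely
\begin{equation*}
t \Big( \frac{1}{2} \sum_{ m \in \F } \int_{ \Omega_m^o } \| \nabla \pi( m, \x ) \|_1 \rmd \x + \mu^-( \Gamma^- ) \Big).
\end{equation*}
Thus \eqref{nonexplosion} is automatic for targets with an integrable gradient and finite boundary flux.
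A related criterion for processes without boundary jumps is \cite[Corollary 3.4]{BT16}.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{main}]
Let $Z_0 \sim \tp$, so that the chain of records starts from $\alpha$, and let $\rho := \alpha + \beta + \omega$.
Since $\omega K = 0$, Proposition \ref{one_step} gives $\alpha + \rho K \leq \rho$.
Hence $\nu \leq \rho$ implies $\alpha + \nu K \leq \rho$, and iterating from $\nu = 0$ yields
\begin{equation}\label{domination}
\sum_{ k = 0 }^{ \infty } \alpha K^k \leq \rho.
\end{equation}
Restrict both sides to terminal points.
The left side becomes the law of the last record, which has mass one by \eqref{nonexplosion}.
The right side becomes $\omega$, which also has mass one, so the two are equal.
As $\omega = \delta_t \otimes \tp$, this says that the process almost surely reaches time $t$ without being trapped, and that $Z_t \sim \tp$.
The horizon $t$ was arbitrary.
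Finally, an initial distribution with a density is absolutely continuous with respect to $\tp$, so trapping has probability zero under it too.
\end{proof}

\begin{proof}[Proof of Proposition \ref{one_step}]
Throughout, $f$, $g$ and $h$ are nonnegative Borel functions.

\emph{Step 1: jumps.}
Substituting $z \mapsto F_i z$ in the $i$th term of $J f$ gives $\tp( J f ) = \tp( \lambda^* f )$.
At the boundary, \eqref{skew} followed by \eqref{speed} gives
\begin{equation}\label{flux_balance}
\mu^+( Q f ) = \int_{ \Gamma^+ } \int_{ \Gamma^- } c( z' ) f( R z ) Q( z, \rmd z' ) \tp( z ) \sigma( \rmd z ) = \mu^+( f \circ R ) = \mu^-( f ),
\end{equation}
because $R$ exchanges $\Gamma^+$ and $\Gamma^-$ and preserves $c$, $\tp$ and $\sigma$.

\emph{Step 2: integration over segments.}
The change of variables formula \cite[Section 3.3.3]{EG92} states that for Lipschitz $\Phi : \R^d \to \R^d$,
\begin{equation*}
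\int_{ \R^d } \sum_{ \bw \in \Phi^{ -1 }( \y ) } h( \bw ) \rmd \y = \int_{ \R^d } h( \bw ) | \det D \Phi( \bw ) | \rmd \bw.
\end{equation*}
Fix $m$ and $\bv$, and split $\partial \Omega_m$ into countably many Borel pieces of Lipschitz graphs $\x = ( \bu, \psi( \bu ) )$.
On each piece, $\Phi( s, \bu ) := ( \bu, \psi( \bu ) ) - s \bv$ has $| \det D \Phi | = | \bv \cdot n | ( 1 + | \nabla \psi |^2 )^{ 1 / 2 }$, and the second factor is the surface element.
Summing over pieces,
\begin{equation}\label{crossings}
\int_{ \R^d } \sum_{ s \in ( 0, t ) : \y + s \bv \in \partial \Omega_m } h( s, \y + s \bv ) \rmd \y = \int_0^t \int_{ \partial \Omega_m } h( s, \x ) | \bv \cdot n( m, \x ) | \Haus( \rmd \x ) \rmd s.
\end{equation}
For almost every $\y$, the line $s \mapsto \y + s \bv$ has three properties.
It misses the corners, because their projection onto $\bv^{ \perp }$ is $\Haus$-null.
It has no tangency during $( 0, t )$, by \eqref{crossings} with $h$ the indicator of $\{ \bv \cdot n = 0 \}$.
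It is off the boundary at times $0$ and $t$, because the boundary is Lebesgue-null.

On such a line, one segment begins at each visit to $\Gamma^-$ during $( 0, t )$, one begins at time $0$ if $\y \in \Omega_m^o$, and there are no others.
Likewise, segments end at the visits to $\Gamma^+$, and at time $t$ if $\y + t \bv \in \Omega_m^o$.
In particular, $p( s ) := \tp( \gamma_s )$ is continuous on $[ a, b ]$ for each segment.
Let $\int \rmd \gamma$ denote summation over the segments of a line, integration over $\y$, and summation over $m$ and $\bv$.
Then \eqref{crossings} and the translation $\x = \y + s \bv$ give
\begin{equation}\label{segments}
\begin{aligned}
\int p( a ) g( a, \gamma_a ) \rmd \gamma &= ( \alpha + \ell \otimes \mu^- )( g ), \\
\int p( b ) g( b, \gamma_b ) \rmd \gamma &= ( \omega + \ell \otimes \mu^+ )( g ), \\
\int \int_a^b p( s ) g( s, \gamma_s ) \rmd s \, \rmd \gamma &= ( \ell \otimes \tp )( g ).
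\end{aligned}
\end{equation}

\emph{Step 3: one flight.}
By \eqref{rates}, $\lambda^* - \lambda = \bv \cdot \nabla \log \pi$.
Hence, on any of these segments and for $a < s < r \leq b$,
\begin{equation*}
\partial_s [ p( s ) S( s, r ) ] = \lambda^*( \gamma_s ) p( s ) S( s, r ).
\end{equation*}
(If $r = b$ and $\lambda$ is not integrable near $b$, then both sides vanish.)
Integrating over $s$,
\begin{equation}\label{along}
\hat{p}( r ) := p( a ) S( a, r ) + \int_a^r \lambda^*( \gamma_s ) p( s ) S( s, r ) \rmd s = \lim_{ s \uparrow r } p( s ) S( s, r ) \leq p( r ).
\end{equation}
We conclude that
\begin{align*}
( \alpha + \beta )( K g ) &= \int \Big[ p( a ) K g( a, \gamma_a ) + \int_a^b \lambda^*( \gamma_s ) p( s ) K g( s, \gamma_s ) \rmd s \Big] \rmd \gamma && \text{by \eqref{segments}} \\
&= \int \Big[ \int_a^b \hat{p}( r ) J g( r, \gamma_r ) \rmd r + \hat{p}( b ) Q g( b, \gamma_b ) \Big] \rmd \gamma && \text{by \eqref{kernel}, Tonelli} \\
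&\leq ( \ell \otimes \tp )( J g ) + ( \omega + \ell \otimes \mu^+ )( Q g ) && \text{by \eqref{along}, \eqref{segments}} \\
&= ( \beta + \omega )( g ),
\end{align*}
where the last line uses Step 1 and the fact that $Q g = g$ on $\{ t \} \times E$.
\end{proof}

\end{document}
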